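# An order barrier for resolvent methods for monotone flows in CAT(0) spaces, and the accuracy of the implicit midpoint rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the flow of a monotone operator satisfying the range condition can be computed at time $T$ from $N$ resolvent evaluations, when the initial speed is at most $L$. In every complete CAT(0) space, the proximal point algorithm has error at most $LT/\sqrt N$. We prove that, over this class of spaces, no algorithm improves the bound by more than a constant factor. The obstruction occurs for smooth monotone vector fields on an explicit five-dimensional Hadamard manifold with curvature in $[-\kappa,0]$, whenever $\sqrt\kappa\,LT\ge10^5N^{3/2}$. It disappears when $N$ is large relative to the curvature. On every Hadamard manifold with curvature at least $-\kappa$, the implicit midpoint rule has error at most $6LTN^{-2/3}$ for $N\ge9\kappa L^2T^2$, with no smoothness assumption on the operator. A multistage version has error $O(LT(\log N)^6/N)$ once $N$ exceeds $1+\kappa L^2T^2$ by a polylogarithmic factor.

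## 1 Introduction

A metric space $(X,d)$ is geodesic if any two points are joined by an isometric image of an interval. It is a CAT(0) space if, in addition, the midpoint $p$ of any geodesic from $x$ to $x'$ satisfies

$$d^2(z,p)\le\tfrac12d^2(z,x)+\tfrac12d^2(z,x')-\tfrac14d^2(x,x')\quad\text{for all }z\in X.$$

Examples include Hilbert spaces, $\mathbb R$-trees and Hadamard manifolds, that is, complete simply connected Riemannian manifolds of nonpositive sectional curvature.

Let $A$ be a monotone operator on a complete CAT(0) space, with everywhere defined resolvents $J_\lambda$. The Proximal Point Algorithm (PPA) $x_{k+1}=J_hx_k$ is the basic method for the inclusion $0\in Ax$ (see [13]). It is also the implicit Euler scheme for the evolution problem

$$u'(t)\in-Au(t),\qquad u(0)=x_0.\tag{1.1}$$

If the initial speed is at most $L$, then

$$d\big(J_{T/N}^Nx_0,\,u(T)\big)\le\frac{LT}{\sqrt N}.\tag{1.2}$$

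Estimates of this kind go back to Crandall and Liggett [8]. Chaipunya, Kohsaka and Kumam [7] proved a generation theorem for monotone vector fields in CAT(0) spaces. For the error analysis of Euler schemes in linear spaces, see [3, 19, 20].

The Implicit Midpoint Rule (IMR) also uses one resolvent evaluation per step. Where geodesics extend uniquely, it is defined by

$$p_k=J_{h/2}x_k,\qquad\frac{x_k\oplus x_{k+1}}2=p_k,\tag{1.3}$$

the second equation meaning that $p_k$ is the midpoint of $x_k$ and $x_{k+1}$. For smooth differential equations it gains one order over the Euler scheme. For linear operators in Hilbert spaces and initial points in the domain, it has order $2/3$ by a theorem of Brenner and Thomée [6].

Xu et al. [23] combined the IMR with viscosity iterations, and Zhao et al. [24] carried this to CAT(0) spaces. Aremu, Izuchukwu, Ogwo and Mewomo [1] then placed midpoints in both steps of a viscosity-type PPA. They motivate this choice by the gain in order for differential equations and expect better accuracy [1, Remark 3.3], but they give no error estimate. This raises the following question.

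*Does the midpoint rule, or any other way of combining resolvents, improve the order in (1.2) in CAT(0) spaces?*

Known obstructions do not answer it. Spijker's barrier [21] concerns methods that are unconditionally contractive in arbitrary norms. Arnold et al. [2] study the contractivity of particular geodesic schemes. The closest results are those of Hamilton and Moitra [11] and Criscitiello and Boumal [9], who show that negative curvature obstructs the acceleration of gradient methods for minimization. As in [9], we hide information with bump functions. A resolvent, however, solves a global implicit problem with an arbitrarily large step, so a different construction is needed.

We answer the question as follows. Put $D=\sqrt\kappa\,LT$.

1. On an explicit five-dimensional Hadamard manifold with curvature in $[-\kappa,0]$, every algorithm has worst-case error at least $LT/(1200\sqrt N)$ when $D\ge10^5N^{3/2}$ (Theorem 3.2). This is our main result. It yields a single complete CAT(0) space in which (1.2) is optimal up to a constant for all $N$, $L$ and $T$ (Corollary 3.4).
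2. On every Hadamard manifold with curvature at least $-\kappa$, the barrier disappears for large $N$. The IMR has order $2/3$ when $N\ge9D^2$ (Theorem 3.5). Order one is reached up to logarithms when $N$ exceeds $1+D^2$ by a polylogarithmic factor (Theorem 3.6).

Accuracy here always refers to the solution of (1.1). We make no claim about the speed at which the viscosity iteration of [1] approaches its limit.

## 2 Preliminaries

We collect the definitions and standard facts that we need, with short proofs where the precise form matters.

**Definition 2.1** [4, 12, 13] The quasilinearization of a complete CAT(0) space $X$ is

$$\langle\overrightarrow{xy},\overrightarrow{pq}\rangle=\tfrac12\big(d^2(x,q)+d^2(y,p)-d^2(x,p)-d^2(y,q)\big).$$

It satisfies $\langle\overrightarrow{xy},\overrightarrow{pq}\rangle\le d(x,y)d(p,q)$. The dual $X^*$ consists of the functionals $[t\overrightarrow{xy}]=t\langle\overrightarrow{xy},\cdot\,\rangle$, $t\in\mathbb R$. An operator $A:X\to2^{X^*}$ is monotone if $\langle p^*-q^*,\overrightarrow{qp}\rangle\ge0$ whenever $p^*\in Ap$ and $q^*\in Aq$. It satisfies the range condition if, for all $x\in X$ and $\lambda>0$, some $p$ has $[\lambda^{-1}\overrightarrow{px}]\in Ap$. This point is unique and is denoted by $J_\lambda x$.

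All operators below are monotone and satisfy the range condition. The speed at $x$ is

$$|A|(x)=\sup_{\lambda>0}\frac{d(x,J_\lambda x)}\lambda.$$

**Remark 2.2** For $p=J_\lambda x$ and $q=J_\mu y$, monotonicity reads

$$\frac{d^2(p,q)+d^2(x,p)-d^2(x,q)}\lambda+\frac{d^2(p,q)+d^2(y,q)-d^2(y,p)}\mu\le0.\tag{2.1}$$

This is the joint $(P_2)$ condition of [18], and it makes each $J_\lambda$ nonexpansive. Conversely, self-mappings $J_\lambda$ satisfying (2.1) are the resolvents of the operator $Ap=\{[\lambda^{-1}\overrightarrow{px}]:J_\lambda x=p\}$. Proximal mappings of proper convex lower semicontinuous functions satisfy (2.1), as do resolvents of nonexpansive mappings [18].

**Lemma 2.3** *Let $|A|(x_0)\le L$. Then the flow $u(t)=\lim_{\lambda\to0}J_\lambda^{\lfloor t/\lambda\rfloor}x_0$ exists, is $L$-Lipschitz, and satisfies (1.2) and $|A|(u(t))\le L$. For $q=J_\mu y$ and almost every $t\ge0$,*

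$$\mu\frac d{dt}d^2(u(t),q)+d^2(u(t),q)+d^2(y,q)\le d^2(u(t),y).\tag{2.2}$$

*Proof* We use the recursion of [8, 15]. Put $a_{m,n}=d^2(J_\lambda^mx_0,J_\mu^nx_0)$. By (2.1),

$$(\lambda+\mu)a_{m,n}\le\mu a_{m-1,n}+\lambda a_{m,n-1}.$$

The numbers $L^2\big((m\lambda-n\mu)^2+m\lambda^2+n\mu^2\big)$ satisfy this recursion with equality. They dominate $a_{m,n}$ when $mn=0$, and hence for all $m,n$. This gives locally uniform convergence, the Lipschitz bound and (1.2).

Apply (2.1) with $x=J_\lambda^{k-1}x_0$, discard $d^2(x,p)$, sum over $k$ and let $\lambda\to0$. The result is (2.2), integrated over an arbitrary interval $[t,t+r]$. Taking $y=u(t)$, dividing by $r$ and letting $r\to0$ gives $2d^2(y,q)\le2\mu L\,d(y,q)$. Thus $|A|(u(t))\le L$. □

**Definition 2.4** An *algorithm with $N$ evaluations* is given $X$, $x_0$, $L$ and $T$. For $i=1,\dots,N$, it chooses $z_i\in X$ and $\lambda_i>0$ and receives $J_{\lambda_i}z_i$. It then outputs a point $\hat x$. Each choice may be an arbitrary function of the data and the earlier answers. The error is $d(\hat x,u(T))$. We write $\mathcal E_N(X,L,T)$ for the infimum, over these algorithms, of the supremum of the error over all $A$ and $x_0$ with $|A|(x_0)\le L$.

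A smooth vector field $V$ on a Hadamard manifold is called monotone if $\langle\nabla_wV,w\rangle\ge0$ for all tangent vectors $w$.

**Lemma 2.5** (cf. [2, 7]) *Let $V$ be a smooth monotone vector field on a Hadamard manifold. For $\lambda\ge0$, the map $p\mapsto\exp_p(\lambda V(p))$ is a diffeomorphism. For positive parameters, its inverses $J_\lambda$ satisfy (2.1). The corresponding operator has $|A|(x)\le|V(x)|$, and its flow solves $u'=-V(u)$.*

*Proof* The differential of the map sends $w$ to $W(\lambda)$, where $W$ is the Jacobi field with $W(0)=w$ and $W'(0)=\nabla_wV$. The function $|W|^2$ is convex and has nonnegative derivative at $0$, so $|W(\lambda)|\ge|w|$. By completeness the map is a covering, hence a diffeomorphism.

Integrating the monotonicity condition along the geodesic from $p$ to $q$ gives

$$\langle V(p),\exp_p^{-1}q\rangle+\langle V(q),\exp_q^{-1}p\rangle\le0.$$

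Together with $\langle\overrightarrow{px},\overrightarrow{pq}\rangle\le\langle\exp_p^{-1}x,\exp_p^{-1}q\rangle$, this proves (2.1). With $p=J_\lambda x$ and $q=x$, it proves the speed bound. Finally, an integral curve $v$ of $-V$ has nonincreasing speed and satisfies $d(J_\lambda v(t),v(t+\lambda))=O(\lambda^2)$ on bounded intervals. By nonexpansiveness, it is the limit in Lemma 2.3. □

**Lemma 2.6** (see [17, Chapter 11]) *Let $X$ be a Hadamard manifold with curvature at least $-\kappa$.*

(i) *If $p$ is the midpoint of $x,x'$ and $\delta=d(x,p)$, then for every $z\in X$,*

$$d^2(z,x)+d^2(z,x')\le2d^2(z,p)+2\delta^2+\tfrac23\kappa\delta^2\big(d(z,p)+\delta\big)^2.$$

(ii) *The map $\exp_x^{-1}$ is nonexpansive. If $\kappa\varrho^2\le1$, then $\exp_x$ is $(1+\kappa\varrho^2)$-Lipschitz on the ball $|\xi|\le\varrho$. On this ball,*

$$0\le d^2(\exp_x\xi,\exp_x\xi')-|\xi-\xi'|^2\le12\kappa\varrho^4.$$

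These follow from the Hessian and Jacobi field comparison theorems, since $r\coth r\le1+r^2/3$, and $\sinh r\le r(1+r^2)$ for $r\le1$.

**Remark 2.7** For the upper bounds we average the flow in time, following Kuznetsov's idea [16] (see also [19]). Fix $a>0$ and an integer $\nu\ge2$, and put

$$\mathsf Sg(t)=a^{-\nu}\int_{[0,a]^\nu}g(t+r_1+\dots+r_\nu)\,dr.$$

Each differentiation replaces one average by a difference quotient. For continuous $g$, therefore,

$$|(\mathsf Sg)^{(j)}(t)|\le(2/a)^j\sup_{[t,\,t+\nu a]}|g|,\qquad0\le j\le\nu.\tag{2.3}$$

Let $F_t(x)=\mathsf S[d^2(u(\cdot),x)](t)$. Then $F_0(x_0)\le(\nu aL)^2$, and (2.2) gives

$$\mu\,\partial_tF_t(q)+F_t(q)+d^2(y,q)\le F_t(y)\qquad(q=J_\mu y,\ t\ge0).\tag{2.4}$$

Some point of $u([t,t+\nu a])$ lies within $F_t(x)^{1/2}$ of $x$. Hence

$$d(x,u(t'))\le F_t(x)^{1/2}+Lc\qquad(c\ge\nu a,\ t\le t'\le t+c).\tag{2.5}$$

Finally, let $c_1<\dots<c_s$ and $w_1,\dots,w_s$ be the Gauss nodes and weights on $[0,1]$. The weights are positive, and the quadrature is exact up to degree $2s-1$. For vectors $Y=(Y_1,\dots,Y_s)$ in a Euclidean space, let $U_Y$ be the polynomial of degree at most $s$ with $U_Y(0)=0$ and $U_Y(c_i)=Y_i$. Put

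$$(\mathsf DY)_i=U_Y'(c_i),\qquad\omega_i=\frac{w_i(1-c_i)}{c_i},\qquad\|Y\|^2=\sum_i\omega_i|Y_i|^2.$$

**Lemma 2.8** *Let $B=5(2s+1)^2$ and $\gamma=2/B^2$. Then $\|I-\gamma\mathsf D\|\le1-\gamma$ and $B^{-2}\le\omega_i\le B$.*

*Proof* By [22, Theorem 6.21.2], $c_i=\sin^2(\phi_i/2)$ with $(i-\frac12)\pi<(s+\frac12)\phi_i<i\pi$. Consequently,

$$\min(c_i,1-c_i)\ge\frac1{(2s+1)^2},\qquad|c_i-c_j|\ge\sin^2\frac{\phi_i-\phi_j}2\ge\frac{(i-j)^2}{(2s+1)^2}.$$

In terms of the Legendre polynomials, $1/w_i=\sum_{j<s}(2j+1)P_j(2c_i-1)^2\le s^2$. This gives the bounds on $\omega_i$.

Exact quadrature and integration by parts give the classical identity (see [10, Section IV.14])

$$\sum_i\omega_i\langle(\mathsf DY)_i,Y_i\rangle=\int_0^1\frac{1-\tau}\tau\langle U_Y',U_Y\rangle\,d\tau=\int_0^1\frac{|U_Y|^2}{2\tau^2}\,d\tau=\sum_i\frac{\omega_i|Y_i|^2}{2c_i(1-c_i)}.$$

The last sum is at least $2\|Y\|^2$. The identity also shows that the matrix $(\sqrt{\omega_i/\omega_j}\,\mathsf D_{ij})$ has diagonal entries $1/(2c_i(1-c_i))$ and is antisymmetric off the diagonal. Lagrange's formula gives $\mathsf D_{ij}\mathsf D_{ji}=-(c_i-c_j)^{-2}$ for $i\ne j$, so the off-diagonal entries have modulus $|c_i-c_j|^{-1}$.

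The absolute row and column sums are thus at most $(1+\pi^2/3)(2s+1)^2\le B$. Hence $\|\mathsf D\|\le B$, and $\|I-\gamma\mathsf D\|^2\le1-4\gamma+\gamma^2B^2=1-2\gamma$. □

## 3 Main results

Write the points of $\mathbb C\times\mathbb R^3$ as $(y,\theta)$, where $y=(\zeta,\alpha,\beta)$. Let $M$ be this space with the metric

$$g=|dy|^2+f(y)^2d\theta^2,\qquad f=e^\beta(1+e^\ell),\qquad\ell=\alpha+\sqrt{1+|\zeta|^2}.\tag{3.1}$$

This is a warped product in the sense of Bishop and O'Neill [5], and it is complete. Every tangent plane has an orthonormal basis $v,w$ with $d\theta(v)=0$, and its curvature is $-f\,\nabla^2f(v,v)\,d\theta(w)^2$, where $\nabla^2$ is the Euclidean Hessian.

Since $|\nabla(\beta+\ell)|^2\le3$ and $0\le\nabla^2\ell\le I$, we have $0\le\nabla^2f\le4fI$. Thus $M$ is a Hadamard manifold with curvature in $[-4,0]$. For $\kappa>0$, let $M_\kappa$ be $M$ with the metric $4g/\kappa$. Its curvature lies in $[-\kappa,0]$.

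We shall use flows that spiral into a region where $f$ is exponentially large. There, locating the flow requires many digits of its coordinate $\theta$. The next lemma limits how many digits one resolvent step can gain, however long the step is.

**Lemma 3.1** *Let $0<\varepsilon\le1/8$ and $R\ge4$. Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,-3R/4]$ and $\chi=0$ on $[-R/2,\infty)$. Let $b$ be smooth with $\varepsilon\le b'\le3\varepsilon$, and let $\vartheta$ be its zero. Then the vector field with coordinate components*

$$V(\zeta,\alpha,\beta,\theta)=\Big(\frac{i\zeta}R,\ -2\varepsilon\chi(\alpha),\ \varepsilon,\ b(\theta)\Big)\tag{3.2}$$

*is monotone on $M$. For every $z\in M$ and $\lambda\ge0$,*

$$|\theta(z)-\vartheta|\le13\,e^{32\varepsilon^2R}\,|\theta(J_\lambda z)-\vartheta|.\tag{3.3}$$

*Proof* Rotations of $\zeta$ are isometries of $M$. The quadratic form $w\mapsto\langle\nabla_wV,w\rangle$ therefore equals

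$$\tfrac12\mathcal L_Vg=-2\varepsilon\chi'(\alpha)\,d\alpha^2+\big(V\log f+b'(\theta)\big)f^2d\theta^2.$$

It is nonnegative, because $V\log f=\varepsilon-2\varepsilon\chi(\alpha)e^\ell/(1+e^\ell)\ge-\varepsilon$.

Let $p=J_\lambda z$, and consider the geodesic $\tau\mapsto\exp_p(\tau V(p))$, which reaches $z$ at $\tau=\lambda$. Regard the coordinates, $f$ and $\ell$ as functions of $\tau$. The geodesic equations are

$$\ddot y=f\dot\theta^2\nabla f,\qquad f^2\dot\theta=\text{constant}.\tag{3.4}$$

Hence $\ddot\alpha\ge0$, $\ddot\beta\ge0$ and $\ddot\zeta=q(\tau)\zeta$ with $q\ge0$. The real solutions of the last equation with initial data $(1,0)$ and $(0,1)$ are at least $1$ and $\tau$, respectively. It follows that

$$\alpha(\tau)\ge\alpha(0)-2\varepsilon\chi(\alpha(0))\tau,\qquad\beta(\tau)\ge\beta(0)+\varepsilon\tau,\qquad|\zeta(\tau)|\ge|\zeta(0)|\sqrt{1+\tau^2/R^2}.\tag{3.5}$$

We claim that

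$$1+e^{\ell(0)}\le e^{1+16\varepsilon^2R}\big(1+e^{\ell(\tau)}\big)\qquad(\tau\ge0).\tag{3.6}$$

If $\ell(0)\le0$, the left side is at most $2$. If $\alpha(0)\ge-R/2$, then $\ell(\tau)\ge\ell(0)$ by (3.5). In the remaining case, $\sqrt{1+|\zeta(0)|^2}>R/2$, so $|\zeta(0)|\ge R/4$. With $x=\tau/R$, (3.5) then gives

$$\begin{aligned}\ell(\tau)-\ell(0)&\ge\frac R4\big(\sqrt{1+x^2}-8\varepsilon x-1\big)-1\\&\ge\frac R4\big(\sqrt{1-64\varepsilon^2}-1\big)-1\ \ge\ -16\varepsilon^2R-1.\end{aligned}$$

This proves (3.6).

By (3.5) and (3.6), $f(0)/f(\tau)\le e^{1+16\varepsilon^2R-\varepsilon\tau}$. The conservation law in (3.4) now yields

$$|\theta(z)-\theta(p)|=|b(\theta(p))|\int_0^\lambda\frac{f(0)^2}{f(\tau)^2}\,d\tau\le3\varepsilon|\theta(p)-\vartheta|\,\frac{e^{2+32\varepsilon^2R}}{2\varepsilon}.$$

Since $1+\frac32e^2<13$, we obtain (3.3). □

**Theorem 3.2** *Let $\kappa,L,T>0$ and $N\ge1$ satisfy $\sqrt\kappa\,LT\ge10^5N^{3/2}$. There are a point $x_0\in M_\kappa$, within distance $LT$ of the origin, and a finite family $\mathcal V$ of smooth monotone vector fields on $M_\kappa$ with $|V(x_0)|\le L$, such that every algorithm with $N$ evaluations satisfies*

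$$d(\hat x,u(T))\ge\frac{LT}{1200\sqrt N}\tag{3.7}$$

*for at least a quarter of the fields in $\mathcal V$. This remains true if $\lambda_i=0$ is allowed and each answer also includes all derivatives of $V$, of order zero and higher, at $J_{\lambda_i}z_i$.*

**Remark 3.3** The algorithm may know the metric and the family $\mathcal V$, and it may perform any geometric computation. The theorem therefore covers midpoint, viscosity, inertial, multistep and extrapolation methods with adaptive steps, provided that every evaluation is counted. Since $\mathcal V$ does not depend on the algorithm, averaging shows that a randomized algorithm satisfies (3.7) with probability at least $1/4$ for some $V\in\mathcal V$.

*Proof of Theorem 3.2* Multiply distances by $\sqrt\kappa/2$ and rescale time so that the speed bound becomes $2$. We may then assume that the manifold is $M$, that $L=2$, and that $T\ge25000N^{3/2}$. Put

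$$\varepsilon=\frac1{70\sqrt N},\qquad R=8\varepsilon T,\qquad r=3+\lceil16\varepsilon^2R\rceil,\qquad m=2(r+1)N.$$

Then $R\ge2800N$ and $m\le10N+32R/4900\le R/90$. In particular,

$$8^{-m}\ge e^{-R/32}.\tag{3.8}$$

Let $x_0=(R,-R,0,0)$. Its distance from the origin is at most $\sqrt2R\le LT$.

**STEP 1:** We construct the family $\mathcal V$. For $\sigma\in\{-1,1\}^m$ and $0\le j\le m$, put

$$\vartheta_j=\sum_{i=1}^j\sigma_i8^{-i},\qquad I_j=(\vartheta_j-8^{-j},\,\vartheta_j+8^{-j}),\qquad\vartheta=\vartheta_m.$$

The intervals $I_j$ are nested, and $|\vartheta-\vartheta_j|\le8^{-j}/7$. For fixed $j$, the $2^j$ possible intervals $I_j$ are pairwise disjoint.

Choose a smooth function $\eta$ with compact support in $(-1,1)$, equal to $1$ on $[-\frac12,\frac12]$, and with $|\eta'|\le4$. Define

$$b_\sigma(\theta)=2\varepsilon\Big(\theta-\sum_{j=1}^m\sigma_j8^{-j}\,\eta\big(8^{j-1}(\theta-\vartheta_{j-1})\big)\Big).$$

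The $j$th summand has compact support in $I_{j-1}$ and equals $\sigma_j8^{-j}$ on $I_j$. Its derivative has modulus at most $1/2$ and vanishes outside $I_{j-1}\setminus I_j$. These sets are disjoint, so $\varepsilon\le b_\sigma'\le3\varepsilon$. Also $b_\sigma(\vartheta)=0$, and

$$\text{near any point outside }I_j,\ b_\sigma\text{ depends only on }\sigma_1,\dots,\sigma_j.\tag{3.9}$$

Fix $\chi$ as in Lemma 3.1. Let $V_\sigma$ be the field (3.2) with $b=b_\sigma$, and let $\mathcal V$ consist of these $2^m$ fields. Since $f(x_0)\le1+e<4$ and $|b_\sigma(0)|\le3\varepsilon/7$, we have $|V_\sigma(x_0)|^2\le1+8\varepsilon^2\le L^2$.

**STEP 2:** We show that, if $\sigma$ and $\sigma'$ differ only in the last digit, their flows satisfy

$$d(u_\sigma(T),u_{\sigma'}(T))\ge R/32.\tag{3.10}$$

On $[0,T]$, both flows have the $y$-component

$$y(t)=\big(Re^{-it/R},\ -R+2\varepsilon t,\ -\varepsilon t\big).$$

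Hence $\beta+\ell\ge R/8$ at $y(T)$.

The last coordinate solves $\theta'=-b_\sigma(\theta)$, so at time $T$ it is within $e^{-R/8}/7$ of the zero of $b_\sigma$. The two zeros are $2\cdot8^{-m}$ apart. By (3.8), the last coordinates of the two end points differ by at least $e^{-R/32}$.

Suppose that a curve of length at most $R/32$ joins the end points. Since $\beta+\ell$ is $2$-Lipschitz, we have $f\ge e^{\beta+\ell}\ge e^{R/16}$ along the curve. Its length is then at least $e^{R/16}e^{-R/32}>R/32$, a contradiction.

**STEP 3:** We show that one answer depends on few digits. Let $j(z)$ be the largest $j$ with $\theta(z)\in I_j$, and let $j(z)=0$ if there is none. Suppose that $j=j(z)$ satisfies $j+r\le m$, and put $p=J_\lambda z$. Since $\theta(z)\notin I_{j+1}$, Lemma 3.1 and the inequality $8>e^2$ give

$$|\theta(p)-\vartheta|\ge\frac{\frac67\,8^{-j-1}}{13\,e^{32\varepsilon^2R}}\ge\frac87\,8^{-j-r}.$$

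Thus $\theta(p)\notin I_{j+r}$.

Now let $\sigma'$ have the same first $j+r$ digits as $\sigma$. By (3.9), $V_{\sigma'}=V_\sigma$ near $p$. In particular, $\exp_p(\lambda V_{\sigma'}(p))=z$. The two fields therefore give the same answer to the query $(z,\lambda)$, including all derivatives. They also give the same value of $j(z)$.

**STEP 4:** We show that the last digit often remains unknown. Fix an algorithm and choose $\sigma$ uniformly at random. Define

$$S_0=0,\qquad S_i=\min\big\{m,\ \max\{S_{i-1},\,j(z_i)+r\}\big\}.$$

By Step 3 and induction, changing digits after position $S_i$ changes neither $S_i$ nor the first $i$ answers.

Condition on $S_{i-1}$ and on the first $S_{i-1}$ digits. Then $z_i$ is fixed, while the remaining digits are independent and uniform. Intervals of the same level are disjoint, so $j(z_i)\ge S_{i-1}+k$ has conditional probability at most $2^{-k}$ for $k\ge1$. Consequently,

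$$\mathbb E(S_i-S_{i-1})\le r+1,\qquad\mathbb E\,S_N\le(r+1)N=m/2.$$

By Markov's inequality, $S_N<m$ for at least half of all $\sigma$.

These $\sigma$ fall into pairs that differ only in the last digit, and both members of a pair lead to the same output. By (3.10), one member of each pair has error at least

$$\frac R{64}=\frac T{560\sqrt N}=\frac{LT}{1120\sqrt N}.$$

This proves (3.7) for at least a quarter of $\mathcal V$. □

Let $X_\infty$ be the $\ell^2$-product of the manifolds $M_\kappa$, $\kappa=1,2,\dots$, based at their origins. It is a separable complete CAT(0) space. Its geodesics extend uniquely, so the IMR is well defined on it.

**Corollary 3.4** (i) *For all $N\ge1$ and $L,T>0$,*

$$\frac{LT}{1200\sqrt N}\le\mathcal E_N(X_\infty,L,T)\le\frac{LT}{\sqrt N}.$$

(ii) *Let $L=T=1$ and let $0<\rho_N\to0$. For each $N$, take an algorithm on $X_\infty$ with $N$ evaluations whose choices are Borel functions of the answers. Then there are a single operator $A$ and a point $x_0$ with $|A|(x_0)\le1$ for which the error is at least $\rho_N/\sqrt N$ for infinitely many $N$.*

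*Proof* (i) The upper bound is (1.2). For the lower bound, choose an integer $\kappa$ to which Theorem 3.2 applies. Let the resolvents act as in that theorem on $M_\kappa$, and as the identity on the other factors. They satisfy (2.1). Projecting an algorithm to $M_\kappa$ gives an algorithm there with no larger error.

(ii) Choose $N_1<N_2<\cdots$ with $\rho_{N_j}\le2^{-j}/1200$. In distinct factors $M_{\kappa_j}$, take the points and families of Theorem 3.2 for $N=N_j$, $L=2^{-j}$ and $T=1$. In the other factors, take the origin and the zero field. These points define $x_0\in X_\infty$.

Choose one field from each family, independently and uniformly. The product resolvents are nonexpansive in each factor and move $x_0$ by at most $\lambda$. They therefore map $X_\infty$ into itself, satisfy (2.1), and give $|A|(x_0)\le1$.

Conditioning on all the other factors and applying Theorem 3.2, we see that the error for $N=N_j$ is at least $\rho_{N_j}/\sqrt{N_j}$ with probability at least $1/4$. By Fatou's lemma, this happens for infinitely many $j$ with probability at least $1/4$. □

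By part (ii), no Borel method has order greater than $1/2$ on $X_\infty$, even if its error constant may depend on the operator. We next show that a lower curvature bound removes the barrier for large $N$. No smoothness of the operator is assumed.

**Theorem 3.5** *Let $X$ be a Hadamard manifold with curvature at least $-\kappa$, where $\kappa\ge0$. Let $|A|(x_0)\le L$, let $N\ge9\kappa L^2T^2$ be a positive integer, and put $h=T/N$. Then the sequence (1.3) satisfies*

$$\max_{0\le k\le N}d(x_k,u(kh))\le6\,LT\,N^{-2/3}.$$

*Proof* **STEP 1:** We show that $\delta_k=d(x_k,p_k)\le Lh$ for $k\le N$. Since $d(x_{k+1},p_k)=\delta_k$, inequality (2.1) gives

$$2d^2(p_k,p_{k+1})+\delta_{k+1}^2\le d^2(x_k,p_{k+1}).$$

By nonexpansiveness, $d(p_k,p_{k+1})\le2\delta_k$. Lemma 2.6(i) with $z=p_{k+1}$ therefore gives

$$d^2(x_k,p_{k+1})+\delta_{k+1}^2\le2d^2(p_k,p_{k+1})+2\delta_k^2+6\kappa\delta_k^4.$$

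Adding, we obtain $\delta_{k+1}^2\le\delta_k^2(1+3\kappa\delta_k^2)$. Since $\delta_0\le Lh/2$ and $N\kappa L^2h^2\le1/9$, induction gives $\delta_k^2\le\frac14e^{1/3}L^2h^2\le L^2h^2$.

**STEP 2:** We estimate the averaged error. In Remark 2.7, take $\nu=2$ and $a=hN^{1/3}$. Put $t_k=kh$ and $E_k=F_{t_k}(x_k)$. We prove by induction that $E_k\le16L^2a^2$, starting from $E_0\le4L^2a^2$.

Suppose that the bound holds up to $k<N$. By (2.5) and Step 1, $d(p_k,u(t))\le8La$ on $[t_k,t_k+3a]$. Thus $d^2(p_k,u(\cdot))$ is $16L^2a$-Lipschitz there. Put $\psi(t)=F_t(p_k)$. As $\psi''$ is a second difference quotient of that function, it is $64L^2/a$-Lipschitz on $[t_k,t_{k+1}]$.

By (2.4),

$$F_t(x_k)\ge\psi(t)+\tfrac h2\psi'(t)+\delta_k^2.\tag{3.11}$$

Averaging Lemma 2.6(i) along the flow gives

$$F_{t_{k+1}}(x_k)+E_{k+1}\le2\psi(t_{k+1})+2\delta_k^2+54\kappa L^4h^2a^2.$$

Use (3.11) at $t_k$ and at $t_{k+1}$, and then the error bound for the trapezoidal rule. This yields

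$$\begin{aligned}E_{k+1}-E_k&\le\psi(t_{k+1})-\psi(t_k)-\tfrac h2\big(\psi'(t_k)+\psi'(t_{k+1})\big)+54\kappa L^4h^2a^2\\&\le\frac{16L^2h^3}{3a}+54\kappa L^4h^2a^2\le\Big(\frac{16}3+6\Big)\frac{L^2a^2}N.\end{aligned}$$

Summing these estimates closes the induction. Finally, (2.5) gives $d(x_k,u(t_k))\le6La$. □

The IMR is the one-stage Gauss method. Increasing the number of stages brings the order up to one.

**Theorem 3.6** *There is an absolute constant $C$ with the following property. If $X$ is a Hadamard manifold with curvature at least $-\kappa$, where $\kappa\ge0$, and $N\ge3$ satisfies $N\ge C(1+\kappa L^2T^2)(\log N)^C$, then*

$$\mathcal E_N(X,L,T)\le C\,LT\,\frac{(\log N)^6}N.$$

*Proof* For $n\ge3$, put $h=T/n$ and $s=\lceil2\log n\rceil$. Take $\gamma$ from Lemma 2.8 and let $K=\lceil2s/\gamma\rceil$. Given $x_k$, write $\exp=\exp_{x_k}$ and $\tilde J=\exp^{-1}\circ J_{\gamma h}\circ\exp$. Starting from $Y^0=0$, define

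$$\begin{cases}Z^j=(I-\gamma\mathsf D)Y^j,\quad Y_i^{j+1}=\tilde JZ_i^j\quad(1\le i\le s),\\x_{k+1}=\exp U_{Y^K}(1).\end{cases}\tag{3.12}$$

Computing $x_n$ takes $nsK\le C_1n(\log n)^6$ evaluations, with $C_1$ absolute.

Below, $P$ denotes a quantity bounded by an absolute constant times a fixed power of $s$. It may change from line to line. In particular, $1/\gamma$, $\|\mathsf D\|$ and $\omega_i^{\pm1}$ are at most $P$. We assume that

$$n\ge C_2(1+\kappa L^2T^2)(\log n)^{C_2}\tag{3.13}$$

for a sufficiently large absolute constant $C_2$.

In Remark 2.7, take $\nu=s+1$ and $a=16h/s$, so that $\nu a\le32h$. Put $R=64Lh$, $t_k=kh$ and $E_k=F_{t_k}(x_k)$. Then $E_0\le R^2/4$. We prove by induction that $E_k\le R^2$.

Suppose that this holds up to $k<n$. By (2.5), the curve $v=\exp^{-1}u$ satisfies $|v|\le2R$ on $[t_k,t_k+33h]$.

**STEP 1:** We show that the inner iteration is bounded and nearly stationary. By Lemma 2.3 and nonexpansiveness,

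$$|\tilde J0|\le2d(x_k,u(t_k))+\gamma hL\le5R,\qquad|\tilde J\xi|\le|\xi|+5R.$$

Lemma 2.8 gives $\|Y^{j+1}\|\le(1-\gamma)\|Y^j\|+PR$. Hence all $Y_i^j$ and $Z_i^j$ have norm at most $PR$.

Write $Y=Y^K$, $Z=Z^K$, $Y^+=Y^{K+1}$ and $U=U_Y$. Then $|U'(c_i)|\le PR$. Since $\int_0^1|U'|^2=\sum_iw_i|U'(c_i)|^2$, also $|U|\le PR$ on $[0,1]$.

All these vectors, and the relevant values of $v$, therefore lie in a ball about $0$ of radius $\varrho\le PR$. By (3.13), $\kappa\varrho^2\le\gamma/2$. Lemma 2.6(ii) shows that $\tilde J$ is $(1+\gamma/2)$-Lipschitz on this ball. Successive differences in (3.12) thus contract by the factor $1-\gamma/2$, and

$$|Y_i^+-Y_i|\le PRe^{-s}.\tag{3.14}$$

**STEP 2:** We transfer (2.4) to the tangent space. For $t\in[t_k,t_{k+1}]$, put

$$G_t(\xi)=\mathsf S[|v-\xi|^2](t)=|\xi|^2-2\langle\mathsf Sv(t),\xi\rangle+\mathsf S[|v|^2](t).$$

For $|\xi|\le\varrho$, Lemma 2.6(ii) and (2.3) give

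$$|F_t(\exp\xi)-G_t(\xi)|+h\,|\partial_tF_t(\exp\xi)-\partial_tG_t(\xi)|\le P\kappa R^4.\tag{3.15}$$

Apply (2.4) with $y=\exp Z_i$, $q=\exp Y_i^+$ and $\mu=\gamma h$. Using (3.15) and expanding the quadratic function $G_t$ at $Y_i^+$, we get

$$\gamma h\,\partial_tG_t(Y_i^+)+\langle\nabla G_t(Y_i^+),\,Y_i^+-Z_i\rangle\le P\kappa R^4.$$

By (3.14) and (2.3), replacing $Y_i^+$ by $Y_i$ changes the left side by at most $PR^2e^{-s}$. Moreover, $Y_i-Z_i=\gamma U'(c_i)$. The function $\psi(\tau)=G_{t_k+\tau h}(U(\tau))$ therefore satisfies

$$\psi'(c_i)\le PR^2(\kappa R^2+e^{-s}),\qquad1\le i\le s.\tag{3.16}$$

**STEP 3:** We apply Gauss quadrature. In $\psi$, replace $\mathsf Sv$ and $\mathsf S[|v|^2]$ by their Taylor polynomials of degree $s$ in $\tau$ at $0$. The result is a polynomial $\tilde\psi$ of degree at most $2s$, so

$$\tilde\psi(1)-\tilde\psi(0)=\sum_iw_i\tilde\psi'(c_i).$$

We have $(2h/a)^{s+1}/s!\le s(e/8)^s\le se^{-s}$. By (2.3), the two Taylor remainders, together with their first derivatives in $\tau$, are thus bounded by $2Rse^{-s}$ and $4R^2se^{-s}$, respectively. Hence $\psi-\tilde\psi$ is bounded by $PR^2e^{-s}$ at $0$ and $1$, and so is its derivative at each $c_i$.

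Combining this with (3.15) and (3.16), we find

$$E_{k+1}-E_k\le PR^2(\kappa R^2+e^{-s})\le PR^2\,\frac{1+\kappa L^2T^2}{n^2}\le\frac{R^2}{2n}.$$

This closes the induction, and (2.5) gives $d(x_n,u(T))\le96LT/n$.

Finally, take $n=\lfloor N/(C_1(\log N)^6)\rfloor$. If $C$ is large enough, the hypothesis on $N$ implies $n\ge3$ and (3.13). □

## 4 Examples

The following examples show that the exponents in Theorems 3.5 and 3.6 cannot be improved. By scaling, we take $L=T=1$.

**Example 4.1** Let $X=\mathbb C$, $Ax=i\omega x$ and $x_0=1/\omega$, where $\omega>0$. Then $u(1)=e^{-i\omega}/\omega$. Each step of the IMR is a rotation through $-2\arctan(\omega/(2N))$, so

$$|x_N-u(1)|=\frac2\omega\Big|\sin\Big(\frac\omega2-N\arctan\frac\omega{2N}\Big)\Big|.$$

For $\omega=N^{2/3}$, this is asymptotic to $2\sin(1/24)\,N^{-2/3}$. In comparison, the PPA returns $\omega^{-1}(1+i\omega/N)^{-N}$. For $\omega=\sqrt N$, its error is asymptotic to $(1-e^{-1/2})N^{-1/2}$.

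The second example adapts Kiefer's argument for the integration of monotone functions [14].

**Example 4.2** Let $X$ be any Hadamard manifold of positive dimension, and identify a geodesic line with $\mathbb R$. Let $\varphi_0(x)=x^2/2$ on this line and $\varphi_0=+\infty$ elsewhere. Run an algorithm on the proximal mappings of $\varphi_0$, with $x_0=1$.

The answers lie on the line and divide $[e^{-1},1]$ into at most $N+1$ intervals $[y_j,y_{j+1}]$. Define a second convex function $\varphi_1$ on the line by $\varphi_1'=y_j$ on $(y_j,y_{j+1})$ and $\varphi_1'=\varphi_0'$ outside $[e^{-1},1]$. Extend it by $+\infty$ as before. At each answer $y$, we have $\varphi_0'(y)\in\partial\varphi_1(y)$. Both functions therefore produce the same answers and the same output.

The first flow reaches $e^{-1}$ at time $1$. The second moves at speed at least $e^{-1}$ until it reaches that point, at time

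$$\sum_j\frac{y_{j+1}-y_j}{y_j}\ge1+\frac12\sum_j(y_{j+1}-y_j)^2\ge1+\frac{(1-e^{-1})^2}{2(N+1)}.$$

At time $1$, the two flows are thus at least $(1-e^{-1})^2/(2e(N+1))$ apart. It follows that

$$\mathcal E_N(X,L,T)\ge\frac{LT}{60N}.$$

## 5 Conclusion

For computing monotone flows over the class of complete CAT(0) spaces, the PPA is optimal up to a constant factor. Neither the midpoint rule nor any other resolvent method raises its order. On Hadamard manifolds with curvature bounded below, the midpoint rule raises the order from $1/2$ to $2/3$ once the number of steps is large relative to the curvature.

Both behaviours occur on the manifold $M_\kappa$. With $D=\sqrt\kappa\,LT$, the optimal worst-case error is comparable to $LT/\sqrt N$ for $N\le(10^{-5}D)^{2/3}$. It is $LT/N$ up to logarithmic factors once $N$ exceeds $1+D^2$ by a polylogarithmic factor. We have not determined the optimal error between these ranges, nor the smallest dimension in which the barrier occurs.
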